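# A Dimension-Free Kantorovich Theorem for Newton's Method under Gaussian Mean Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Kantorovich theorem and its refinements control Newton's method by Lipschitz constants, which are suprema. It is shown that Gaussian means can replace them, with constants independent of the dimension, if a set of data of small measure is excluded. The operator has the form $F=I+u$ on a separable Banach space with a Gaussian measure. The map $u$ takes values in the Cameron–Martin space and has two Sobolev derivatives with Hilbert–Schmidt norms in $L^p$, $1<p<\infty$. It need not be continuous. Newton's method for $F(z)=y$, started at $y$, converges with R-order two outside a set of right-hand sides of measure at most $C_p\|u\|_{2,p}^p$. For $u$ of any size, and data at which the inverse derivative satisfies a given bound, the measure of failure is controlled by a Kantorovich-type product to the power $p/2$. In infinite dimensions, this exponent, the two derivatives and the Hilbert–Schmidt norm are each shown to be needed. As an application, order two holds with high probability for a Hammerstein equation with Brownian right-hand side and a small nonlinearity that is merely Lipschitz, or even rougher.

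**Keywords:** Newton's method; semi-local convergence; Gaussian measure; Malliavin calculus; integral equation

**MSC:** 65J15; 47J25; 60H07

## 1. Introduction

Let $F$ be a differentiable operator between Banach spaces. Newton's method (NM) for the equation
$$F(z)=y \tag{1}$$
is the iteration
$$x_{k+1}=x_k-F'(x_k)^{-1}(F(x_k)-y),\qquad k=0,1,2,\dots \tag{2}$$
Its basic convergence result is due to Kantorovich [2].

**Theorem 1.** *Suppose $\|F'(x_0)^{-1}(F(x_0)-y)\|\le s$, and $F'(x_0)^{-1}F'$ is Lipschitz with constant $M_1$ on the ball $B[x_0,2s]$. If $2M_1s<1$, then NM converges quadratically to a solution of (1).*

Much work has gone into lowering $M_1$. Argyros and Hilout [3] combine it with the center Lipschitz constant $M_0$ at $x_0$. Argyros, Regmi, Shakhno and Yarmola [1] compute the Lipschitz constant on a smaller set that still contains the iterates, and show that order two survives. Gutiérrez and Hernández [4] and Dubin [5] use center conditions alone; in the Lipschitz case Dubin's criterion is $M_0s\le 3-2\sqrt2$. The Lipschitz-type criteria in these papers all force $M_0s<1$. Semismooth theory [6] dispenses with differentiability, but needs a local Lipschitz condition and a pointwise expansion at the solution.

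The next example combines the features of Examples 2 and 5 of [1].

**Example 1.** On the continuous functions on $[0,1]$ that vanish at $0$, with the max-norm, let
$$F(v)(t)=v(t)-\int_0^1\min(t,\tau)f(v(\tau))\,d\tau . \tag{3}$$
Take $f(\xi)=\varepsilon(1+\omega^{-1}\sin\omega\xi)$ with $0<\varepsilon\le1$ and $\omega$ large, and start at $x_0=y$. Then $\|F'-I\|\le\varepsilon/2$ and $s\ge\varepsilon/6$. Within distance $2\pi/\omega$ of $y$ there are functions $v_\pm$ with $\cos\omega v_\pm=\pm1$ outside a set of arbitrarily small length. They satisfy $\|F'(v_+)-F'(v_-)\|\ge\varepsilon/2$, so $M_0s\ge\varepsilon^2\omega/(72\pi)$. Thus, as $\omega\to\infty$, the criteria above fail for every $y$. Section 4 shows that, for small $\varepsilon$ and most Brownian paths $y$, NM nevertheless converges with order two, uniformly in $\omega$.

This suggests pushing the idea of [1] much further. The iterates will be confined to sublevel sets of a maximal function instead of a ball, so that only a mean of the second derivative matters.

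**Setting.** Let $\mathcal U$ be a separable Banach space with a centered nondegenerate Gaussian measure $\gamma$ and Cameron–Martin space $H$ (see [12]). The standard Gaussian measure on $\mathcal U=H=\mathbb R^n$ is a special case. The symbol $|\cdot|$ denotes the norm of $H$ and the Hilbert–Schmidt norm of tensors, and $\|\cdot\|$ the operator norm.

Fix an orthonormal basis of $H$ whose coordinate functionals are continuous on $\mathcal U$. A *polynomial field* is a polynomial in finitely many coordinates with values in the span of finitely many basis vectors. Fix $1<p<\infty$. The space $\mathbb D^{j,p}$ is the completion of the polynomial fields in the norm
$$\|u\|_{j,p}=\sum_{i=0}^j\big\|\,|D^iu|\,\big\|_{L^p(\gamma)} .$$
Already in $\mathbb R^n$ with $n>2p$, an element of $\mathbb D^{2,p}$ can be unbounded on every open set. Constants $C_p$ depend only on $p$.

The conditions (G) are the following.

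**(G1)** $F=I+u$ with $u\in\mathbb D^{2,p}$. Put $F'=I+Du:H\to H$ and $\bar M=\|u\|_{2,p}$.

**(G2)** $a,b\in\mathbb D^{1,p}$ and $\beta>1$. Put $s=\|a\|_{1,p}+\beta\|b\|_{1,p}$ and
$$\Omega_\beta=\{x:\ F'(x)\text{ is invertible and } 1+|F'(x)^{-1}-I|<\beta\}.$$

**(G3)** $L\ge1$ and $\sigma>0$ satisfy $h:=\beta L\sigma\le 1/120$.

To each $x\in\mathcal U$ we attach the starting point and right-hand side
$$x_0=x+a(x),\qquad y=F(x)+b(x). \tag{4}$$
All residuals lie in $H$, so (2) makes sense. The choice $a=0$ is the semi-local problem with initial residual $-b$. The choice $b=0$ is the local problem with root $x$. The choice $a=0$, $b=-u$ gives $x_0=y=x$, a Gaussian right-hand side.

The main result, Theorem 2, says that under (G) NM converges with order two for all $x\in\Omega_\beta$ outside a set of measure at most $C_p[(\bar M/L)^p+(s/\sigma)^p]$.

Several ideas are borrowed. Estimating maximal functions along trajectories comes from the work of Crippa and De Lellis [7] on ordinary differential equations. The Gaussian pointwise inequality is due to Ambrosio, Bruè and Trevisan [8]. In those papers a bound on the compression of the measure is assumed or follows from a hypothesis on the divergence. For NM no such hypothesis is available, and the bound has to be proved together with the convergence. The Gaussian Jacobian used for this is that of Ramer [9] and Kusuoka [10]. The classical inversion theory of $I+u$ (see [11,12]) uses hypotheses such as continuous differentiability, contractivity or monotonicity along $H$, none of which is made here. We know of no earlier convergence theorem for NM under conditions like (G).

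Section 2 contains the finite-dimensional estimates and Section 3 the convergence theorem. The application and the counterexamples are in Section 4, and conclusions are in Section 5.

## 2. Majorizations

Throughout this section $\mathcal U=H=\mathbb R^n$, the fields $u,a,b$ are polynomial, and (G) holds. No constant will depend on $n$.

Let $T_t=e^{-t\mathcal N}$ be the Ornstein–Uhlenbeck semigroup, and put $\phi^*=\sup_{t>0}T_t|\phi|$. The divergence of a vector field is $\delta v=\langle x,v\rangle-\operatorname{tr}Dv$. We use three known facts. They hold for polynomials $f$ with values in any Euclidean space and polynomial fields $v$.

* Stein's maximal inequality [14, p. 73]: $\|\phi^*\|_p\le C_p\|\phi\|_p$.
* Meyer's inequalities and the continuity of $\delta$ [13, Section 1.5]: $\|\mathcal N^{j/2}f\|_p\le C_p\|f\|_{j,p}$ and $\|\delta v\|_{j-1,p}\le C_p\|v\|_{j,p}$ for $j=1,2$.
* The estimate $|T_tf-f|\le3\sqrt t\,(\mathcal N^{1/2}f)^*$. It follows from the formula $T_tf-f=\int_0^\infty K(r,t)\,T_r\mathcal N^{1/2}f\,dr$, in which $\int_0^\infty|K(r,t)|\,dr=4\sqrt{t/\pi}$ [8, Proposition 2.1].

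Put $w=\delta u$. The first lemma follows the method of [8], with a second-order estimate added.

**Lemma 1.** *There are Borel functions $m,\ell\ge0$ with $\|m\|_p\le C_p\bar M$ and $\|\ell\|_p\le C_ps$ that have the following properties. If $m(x),m(x')\le\kappa$, then*
$$|u(x)|,\ |D^2u(x)|,\ |Dw(x)|\le\kappa, \tag{5}$$
$$|F'(x')-F'(x)|\le\kappa|x'-x|,\qquad |w(x')-w(x)|\le\kappa|x'-x|, \tag{6}$$
$$|F(x')-F(x)-F'(x)(x'-x)|\le\tfrac\kappa2|x'-x|^2. \tag{7}$$
*If $\ell(x),\ell(x')\le\sigma$, then $|a|+\beta|b|$, $|Da|+\beta|Db|$ and $|\delta a|+\beta|\delta b|$ are at most $\sigma$ at $x$, and*
$$|a(x')-a(x)|+\beta|b(x')-b(x)|\le\sigma|x'-x|. \tag{8}$$

**Proof.** Let $\rho=|x'-x|>0$ and $t=\rho^2$. By Mehler's formula and Hölder's inequality, the function
$$z\mapsto\log T_t|\phi|(z)+\frac{|z|^2}{2(e^{2t}-1)}$$
is convex. On the segment $[x,x']$ this gives
$$T_t|\phi|\le e^{1/16}\max\{\phi^*(x),\phi^*(x')\}.$$
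Also $D^jT_tf=e^{-jt}T_tD^jf$. Comparing $f$ with $T_tf$ at both endpoints, we obtain
$$|f(x')-f(x)|\le(g_f(x)+g_f(x'))\rho,\qquad g_f:=|f|+2(Df)^*+3(\mathcal N^{1/2}f)^* .$$

Next, $|T_tf-f|\le\rho^2(\mathcal Nf)^*$. Since $1-e^{-t}\le\rho$, we also have
$$|DT_tf-Df|\le\rho\,[(Df)^*+3(\mathcal N^{1/2}Df)^*].$$
Taylor's formula for $T_tf$ now yields
$$|f(x')-f(x)-Df(x)(x'-x)|\le(G_f(x)+G_f(x'))\rho^2,$$
where $G_f=(\mathcal Nf)^*+(Df)^*+3(\mathcal N^{1/2}Df)^*+(D^2f)^*$.

Take
$$m=4G_u+2(g_u+g_{Du}+g_w),\qquad \ell=2g_a+|\delta a|+\beta(2g_b+|\delta b|).$$
The norm bounds follow from the facts listed above. □

Define the scalar sequences
$$L_k=(k+1)L,\qquad d_k=3\sigma\,2^{-k}(12h)^{2^k-1}. \tag{9}$$
By (G3), $\sigma\le L\sigma\le h$ and $d_{k+1}\le d_k/4$. Direct computation gives
$$\beta L_{k+1}d_k^2\le d_{k+1},\qquad L_kd_k\le3L\sigma,\qquad\sum_{j\ge0}L_{j+1}d_j\le10L\sigma. \tag{10}$$

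Regard the iterates as functions of $x$ through (4), and write
$$A=F'(x),\quad A_k=F'(x_k),\quad z_k=x_{k+1}-x_k,\quad v_k=x_k-x .$$
Define the decreasing sets
$$P_{-1}=\{x\in\Omega_\beta:\ m(x)\le L,\ \ell(x)\le\sigma\},\qquad P_k=\{x\in P_{k-1}:\ m(x_k)\le L_k\}.$$
The next lemma shows that $x_{k+1}$ exists on $P_k$, so the definition is meaningful.

**Lemma 2.** *Let $k\ge0$ and $x\in P_k$. Then:*

*(i) $|A_k-A|\le11L\sigma$ and $|w(x_k)-w(x)|\le11L\sigma$.*

*(ii) $A_k$ is invertible, $\|A_k^{-1}\|\le2\beta$ and $|A_k^{-1}-I|\le2\beta$.*

*(iii) $|z_k|\le d_k$ and $|v_{k+1}|\le5\sigma$. If $k\ge1$, then $|F(x_k)-y|\le L_kd_{k-1}^2/2$ and $|z_k|\le\beta L_k|z_{k-1}|^2$.*

*(iv) If $b=0$, then $|v_{k+1}|\le d_{k+1}$.*

**Proof.** We use induction on $k$. Apply (6) along the chain $x,x_0,\dots,x_k$. Both differences in (i) are at most $L\sigma+\sum_{j<k}L_{j+1}d_j\le11L\sigma$.

Since $\|A^{-1}\|\le\beta$ and $11h\le1/2$, the Banach lemma gives $\|A_k^{-1}\|\le2\beta$. Then $|A_k^{-1}-A^{-1}|\le22h\beta\le\beta$, which proves (ii).

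For $k=0$, (7) gives $F(x)=F(x_0)-A_0a+R$ with $|R|\le L\sigma^2/2$. Hence $z_0=-a+A_0^{-1}(R+b)$, and $|z_0|\le2\sigma+h\sigma\le d_0$.

For $k\ge1$, we have $F(x_k)-y=F(x_k)-F(x_{k-1})-A_{k-1}z_{k-1}$, which has norm at most $L_k|z_{k-1}|^2/2$. Now (ii), (10) and $\sum_jd_j\le4\sigma$ give (iii).

If $b=0$, then $A_kv_{k+1}=F(x)-F(x_k)-A_k(x-x_k)$. So $|v_{k+1}|\le\beta L_k|v_k|^2$, and (iv) follows from $|v_0|\le d_0$ and (10). □

It remains to show that the sets $P_k$ are large. The danger is that NM could steer most data into the small set where $m$ is large. The next two lemmas exclude this.

**Lemma 3.** *For every $k\ge-1$, the map $x\mapsto x_{k+1}$ is injective on $P_k$.*

**Proof.** For $k=-1$ this follows from (8). Let $k\ge0$, and let $x,x'\in P_k$ satisfy $x_{k+1}=x'_{k+1}$. Primes on $y$, $A_j$, $z_j$ refer to the iteration attached to $x'$. Put $\Delta=x'-x$ and $\Delta_j=x_j'-x_j$. The two sequences meet, so Lemma 2 gives
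$$|\Delta|\le10\sigma,\qquad|\Delta_j|\le2\sum_{i=j}^kd_i\le3d_j\quad(0\le j\le k).$$

Subtract the equations $F(x_j)+A_jz_j=y$ and $F(x'_j)+A'_jz'_j=y'$. This gives
$$A_j\Delta_{j+1}=(y'-y)-\big[F(x_j')-F(x_j)-A_j\Delta_j\big]-(A_j'-A_j)z_j' .$$
By (6), (7) and (10), the last two terms together have norm at most
$$L_j\left(\tfrac32d_j+d_j\right)|\Delta_j|\le8L\sigma|\Delta_j|.$$
By (7), (8) and Lemma 2(i),
$$|y'-y-A_j\Delta|\le(5+1+11)L\sigma|\Delta| .$$
Therefore
$$|\Delta_{j+1}-\Delta|\le h\,(34|\Delta|+16|\Delta_j|).$$
We have $|\Delta_0-\Delta|\le h|\Delta|$ and $58h\le1/2$. By induction, $|\Delta_j-\Delta|\le|\Delta|/2$ for all $j\le k+1$. Since $\Delta_{k+1}=0$, it follows that $\Delta=0$. □

**Lemma 4.** *For every $k\ge-1$ and every Borel set $E$,*
$$\gamma\{x\in P_k:\ x_{k+1}\in E\}\le2\gamma(E). \tag{11}$$
*Consequently,*
$$\gamma\Big(\Omega_\beta\setminus\bigcap_kP_k\Big)\le C_p\big[(\bar M/L)^p+(s/\sigma)^p\big]. \tag{12}$$

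**Proof.** The map $x_{k+1}$ is smooth in a neighborhood of $P_k$. Put $V_k=Dv_k$. We claim that on $P_k$
$$|V_{k+1}|\le34h,\qquad|\delta v_{k+1}|\le64h. \tag{13}$$
For $k=-1$ this is clear, because $v_0=a$. Let $k\ge0$ and assume $|V_k|\le34h<1/2$.

*The derivative.* Put $Q_k=D^2u(x_k)[z_k,\cdot\,]$, so that $|Q_k|\le L_kd_k\le3L\sigma$. Differentiating $F(x_k)+A_kz_k=F(x)+b(x)$ in $x$ gives
$$A_kV_{k+1}=W_k:=Db+(A-A_k)-Q_k(I+V_k).$$
Thus $|W_k|\le17L\sigma$ and $|V_{k+1}|\le34h$.

*The divergence.* The two terms of $\delta v_{k+1}$ have no separate dimension-free bounds, so their cancellation must be used. Put $r_k=u(x_k)+Du(x_k)z_k$. The Newton equation reads $v_{k+1}=b+u(x)-r_k$. Hence $|r_k|\le L+6\sigma\le2L$, and
$$\langle x,v_{k+1}\rangle=\langle x,b\rangle+\langle x,u(x)\rangle-\langle x_k,r_k\rangle+\langle v_k,r_k\rangle .$$
From $V_{k+1}=W_k+(A_k^{-1}-I)W_k$ we get
$$\begin{aligned}\operatorname{tr}V_{k+1}={}&\operatorname{tr}Db+\operatorname{tr}Du(x)-\operatorname{tr}Du(x_k)-\operatorname{tr}Q_k\\&-\operatorname{tr}(Q_kV_k)+\operatorname{tr}\big((A_k^{-1}-I)W_k\big).\end{aligned}$$
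Differentiating the definition of $w$ gives
$$Dw(x_k)z_k=\langle z_k,u(x_k)\rangle+\langle x_k,Du(x_k)z_k\rangle-\operatorname{tr}Q_k .$$
These three identities combine to
$$\begin{aligned}\delta v_{k+1}={}&\delta b+[w(x)-w(x_k)]-Dw(x_k)z_k+\langle z_k,u(x_k)\rangle\\&+\langle v_k,r_k\rangle+\operatorname{tr}(Q_kV_k)-\operatorname{tr}\big((A_k^{-1}-I)W_k\big).\end{aligned}$$
Use Lemmas 1 and 2, (10), and $|\operatorname{tr}BC|\le|B||C|$. The seven terms are bounded by $h$, $11h$, $3h$, $3h$, $10h$, $2h$ and $34h$, respectively. This proves (13).

*The change of variables.* Write $v=v_{k+1}$ and $V=V_{k+1}$. By Lemma 3, every Borel set $S\subset P_k$ satisfies $\gamma(x_{k+1}(S))=\int_SJ\,d\gamma$, where
$$J=\det(I+V)\,e^{-\langle x,v\rangle-|v|^2/2}=\big[\det(I+V)e^{-\operatorname{tr}V}\big]\,e^{-\delta v-|v|^2/2}.$$
The logarithm of the bracket has modulus at most $\sum_{j\ge2}|V|^j/j\le|V|^2$. Hence
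$$|\log J|\le(34h)^2+64h+\tfrac{25}2h^2<\log2,$$
and (11) follows.

Finally, (11) and Chebyshev's inequality give
$$\gamma(P_{k-1}\setminus P_k)\le2\gamma\{m>L_k\}\le C_p(k+1)^{-p}(\bar M/L)^p .$$
Sum over $k\ge0$ and add $\gamma\{m>L\}+\gamma\{\ell>\sigma\}$ to obtain (12). □

**Remark 1.** A single threshold for $m$ would not suffice in this argument, since the same amount of measure could be lost at each step. The growing thresholds $L_k$ make the losses summable, and quadratic convergence absorbs their growth.

## 3. Semi-Local Convergence

We return to a general space $\mathcal U$, and fix arbitrary Borel versions of $u$, $Du$, $a$ and $b$.

**Theorem 2.** *Suppose conditions (G) hold. There is a Borel set $P\subset\Omega_\beta$ with*
$$\gamma(\Omega_\beta\setminus P)\le C_p\big[(\bar M/L)^p+(s/\sigma)^p\big] \tag{14}$$
*such that the following assertions hold for the data (4).*

*(i) For $x\in P$, NM is well defined and converges to a solution $x^*$ of $F(z)=y$. With $d_k$ as in (9),*
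$$|x^*-x_k|\le2d_k\le10^{-2^k},\qquad|x_{k+2}-x_{k+1}|\le(k+2)\beta L\,|x_{k+1}-x_k|^2 .$$

*(ii) If $b=0$, then $x^*=x$ on $P$.*

*(iii) The images of $\gamma|_P$ under $x\mapsto x_k$ and $x\mapsto x^*$ are absolutely continuous with respect to $\gamma$. In particular, a change of versions affects the iteration only on a null subset of $P$.*

**Proof.** *Step 1: approximation.* Choose polynomial fields $u^N\to u$ in $\mathbb D^{2,p}$ and $a^N\to a$, $b^N\to b$ in $\mathbb D^{1,p}$. Take $b^N=0$ if $b=0$. The iteration for these fields involves finitely many coordinates and leaves the complementary component fixed. Since $\gamma$ is the corresponding product measure, Section 2 applies on $\mathcal U$.

Let $P^N$ be the intersection of $\Omega_\beta$ with all the sets $P_k$ of the $N$th problem. The condition defining $\Omega_\beta$ is open in the Hilbert–Schmidt norm, and $Du^N\to Du$ in measure. Hence $\limsup_N\gamma(\Omega_\beta\setminus P^N)$ is at most the right side of (14).

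Pass to a subsequence along which the indicators of $P^N$ converge weakly-$*$ in $L^\infty(\gamma)$ to a function $\varphi$ with $0\le\varphi\le1$. Put
$$\mu^N=\gamma|_{P^N},\qquad\mu=\varphi\gamma,\qquad P=\{\varphi>0\}\cap\Omega_\beta .$$
Then $\mu^N(S)\to\mu(S)$ for every Borel set $S$. The measure $\mu$ is equivalent to $\gamma|_P$, and (14) holds because $\gamma(P)\ge\int\varphi\,d\gamma$.

*Step 2: a mode of convergence.* For Borel maps into a separable Banach space, write $f^N\Rightarrow f$ if $\mu^N\{\operatorname{dist}(f^N,f)>\epsilon\}\to0$ for every $\epsilon>0$. This is implied by convergence in $\gamma$-measure, and it depends only on the $\mu$-class of $f$. It has three further properties.

(a) If $f^N\Rightarrow f$ and $f^N$ maps $P^N$ into a closed set $Z$, then $f\in Z$ $\mu$-a.e. Indeed,
$$\mu\{\operatorname{dist}(f,Z)>\epsilon\}=\lim_N\mu^N\{\operatorname{dist}(f,Z)>\epsilon\}=0.$$

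(b) If $f^N\Rightarrow f$ and $\Phi$ is continuous on an open set containing $\mu$-almost all values of $f$, then $\Phi(f^N)\Rightarrow\Phi(f)$. To see this, choose a compact subset $Z$ of that open set with $\mu\{f\notin Z\}$ small. Then $\mu^N\{f\notin Z\}$ is small for large $N$, and $\Phi$ is uniformly continuous at the points of $Z$.

(c) Let $X^N\Rightarrow X$ be $\mathcal U$-valued, and let the image of $\mu^N$ under $X^N$ be at most $2\gamma$. Then the image of $\mu$ under $X$ is at most $2\gamma$. Moreover, $g^N(X^N)\Rightarrow g(X)$ whenever $g^N\to g$ in $\gamma$-measure.

The first claim in (c) follows by testing against bounded nonnegative Lipschitz functions. For the second, note that
$$\mu^N\{|g^N-g|(X^N)>\epsilon\}\le2\gamma\{|g^N-g|>\epsilon\}\to0 .$$
By Lusin's theorem there is a continuous $\tilde g$ with $\gamma\{g\ne\tilde g\}$ as small as we wish. Replacing $g$ by $\tilde g$ changes $g(X^N)$ and $g(X)$ on sets whose $\mu^N$-measures have upper limit at most $2\gamma\{g\ne\tilde g\}$. Property (b) applies to $\tilde g$.

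*Step 3: the iterates.* We show by induction that $v_k=x_k-x$ is defined $\mu$-a.e. and that $v_k^N\Rightarrow v_k$ in $H$. This holds for $k=0$.

Assume it for $k$. By (11) and (c),
$$u^N(x_k^N)\Rightarrow u(x_k),\qquad Du^N(x_k^N)\Rightarrow Du(x_k).$$
The Hilbert–Schmidt operators $B$ for which $I+B$ has an inverse of norm at most $2\beta$ form a closed set. By Lemma 2(ii) and (a), $F'(x_k)$ is invertible $\mu$-a.e. Now (b), applied to
$$v_{k+1}=v_k-(I+Du(x_k))^{-1}\big(v_k+u(x_k)-u(x)-b(x)\big),$$
completes the induction.

*Step 4: the limit.* By (a), the inequalities in Lemma 2(iii) and (iv) hold $\mu$-a.e. for the limiting iteration. So $v_k$ converges in $H$, which defines $x^*$, and $F(x_k)\to y$. The estimates in (i) and assertion (ii) follow.

By (c), the image of $\mu$ under each $x_k$ is at most $2\gamma$. Apply (c) once more, now with the constant sequence of measures $\mu$ and the maps $x_k\to x^*$. The image of $\mu$ under $x^*$ is at most $2\gamma$, and $u(x_k)\to u(x^*)$ in $\mu$-measure. Therefore $F(x^*)=y$ $\mu$-a.e., and (iii) holds. It remains to remove a null set from $P$. □

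Say that NM *succeeds* if it is well defined and converges to a solution $x^*$ with $|x^*-x_k|\le10^{-2^k}$ for all $k$. The first corollary has the form of Kantorovich's criterion.

**Corollary 1.** *Under (G1) and (G2), NM with the data (4) succeeds for all $x\in\Omega_\beta$ outside a set of measure at most*
$$C_p\big(\beta\max\{1,\bar M\}\,s\big)^{p/2}.$$
*If $b=0$, the limit can be required to be $x$.*

**Proof.** We may assume $s>0$. Put $t^2=120\beta\max\{1,\bar M\}s$. If $t>1$, the assertion is trivial. Otherwise apply Theorem 2 with $L=\max\{1,\bar M\}/t$ and $\sigma=s/t$. □

The second is an inverse function theorem without continuity assumptions.

**Corollary 2.** *Under (G1), NM for $F(z)=y$ with $x_0=y$ succeeds for all $y$ outside a set of measure at most $C_p\|u\|_{2,p}^p$. If $p=2$ and both $u$ and $Du$ have mean zero, this measure is at most*
$$C\int|D^2u|^2\,d\gamma$$
*with an absolute constant $C$.*

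**Proof.** Take $a=0$, $b=-u$, $\beta=2$, $L=1$ and $\sigma=1/240$. Then $s\le2\bar M$ and $\Omega_2\supset\{|Du|<1/2\}$. Apply Theorem 2 and Chebyshev's inequality. The last assertion follows by using the Gaussian Poincaré inequality twice. □

The third is a local result, with no restriction on the size of $u$.

**Corollary 3.** *Assume (G1), and let $\Omega=\{x: F'(x)\text{ is invertible}\}$. Let $a_j\to0$ in $\mathbb D^{1,p}$. Let $E_j$ be the set of $x\in\Omega$ for which NM for $F(z)=F(x)$, started at $x+a_j(x)$, does not succeed with limit $x$. Then $\gamma(E_j)\to0$. If $\sum_j\|a_j\|_{1,p}^{p/2}<\infty$, then almost every $x\in\Omega$ lies in only finitely many $E_j$.*

**Proof.** The sets $\Omega_\beta$ increase to $\Omega$. Apply Corollary 1 with $b=0$ on each of them, and use the Borel–Cantelli lemma. □

## 4. Examples

The first example applies the theory, and the second shows its limits. Both are analytic.

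**Example 2.** Return to the operator (3). Let $\gamma$ be Wiener measure, so that $|v|^2=\int_0^1v'(t)^2dt$. Let $f$ be any locally absolutely continuous function for which
$$\|f\|_*=|f(0)|+\inf\{\|g_1\|_{L^\infty(\mathbb R)}+\|g_2\|_{L^2(\mathbb R)}:\ f'=g_1+g_2\}$$
is finite. This includes all Lipschitz functions, and also functions whose derivative is unbounded on every interval.

**Proposition 1.** *For such $f$, the operator (3) satisfies (G1) with $p=2$ and $\bar M\le C\|f\|_*$, where $C$ is absolute. Hence, for a Brownian path $y$, NM started at $y$ succeeds with probability at least $1-C\|f\|_*^2$.*

**Proof.** Identify $H$ with $L^2[0,1]$ by differentiation. First let $f$ be smooth with bounded derivatives. For $j=0,1,2$, the kernel of $D^ju(v)$ at $(t_0,\dots,t_j)$ is
$$-\int_c^1f^{(j)}(v(\tau))\,d\tau,\qquad c=\max_it_i .$$
The second derivative of $f$ can be removed by Itô's formula, a standard device (see [15]):
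$$\frac12\int_c^1f''(v(\tau))\,d\tau=f(v(1))-f(v(c))-\int_c^1f'(v(\tau))\,dv(\tau).$$
By the Itô isometry, $\|u\|_{2,2}^2\le C\,\Gamma(f)$, where
$$\Gamma(f)=\sup_{\tau\le1}\mathbb E f(v(\tau))^2+\mathbb E\int_0^1f'(v(\tau))^2d\tau .$$
We have $|f(\xi)|\le\|f\|_*(1+|\xi|+|\xi|^{1/2})$, and the density of $v(\tau)$ is at most $(2\pi\tau)^{-1/2}$. Hence $\Gamma(f)\le C\|f\|_*^2$.

For general $f$, the mollifications $f_\nu$ satisfy $\Gamma(f_\nu-f)\to0$. Since $u$ depends linearly on $f$, the corresponding fields converge in $\mathbb D^{2,2}$. The formulas for $u$ and $Du$ persist in the limit, so (2) is the usual Newton iteration for (3). Now apply Corollary 2. □

In Example 1 we have $\|f\|_*\le2\varepsilon$. The probability of failure is therefore at most $C\varepsilon^2$ for every $\omega$, although $M_0s\to\infty$.

Corollary 3 applies whenever $\|f\|_*<\infty$. If $f$ is also nonincreasing, then $F'\ge I$ on $H$, so $\Omega$ has full measure. The gain of a derivative in this example is an instance of regularization by noise, as in Davie's theorem for differential equations [16].

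**Example 3.** Let $\dim H=\infty$, and consider NM with $x_0=y$. Say that it *breaks down* if $F'(x_1)$ is not invertible. For $1<r<2$, put $\|u\|_{r,p}=\|(I+\mathcal N)^{r/2}u\|_p$.

**Proposition 2.** *Let $\dim H=\infty$ and $1<p<\infty$.*

*(a) There are smooth fields $u_n$ such that $|u_n|+\|Du_n\|+\|D^2u_n\|\to0$ in $L^p(\gamma)$, with operator norms, while the probability of breakdown tends to $1$.*

*(b) For each $1<r<2$ there are smooth fields $u_n$ such that $\|u_n\|_{r,p}\to0$, while the probability of breakdown tends to $1$.*

*(c) Corollary 1 is false with any exponent larger than $p/2$.*

**Proof.** Use distinct coordinates $\xi_1,\dots,\xi_n,\tau,\zeta,\rho$, with basis vectors $e_1,\dots,e_n,e_\tau,e_\zeta,e_\rho$. Take parameters $\omega,\lambda>0$ and $\eta\ge0$ with $\omega\eta\in2\pi\mathbb Z$. Put $\theta_i=\omega\xi_i$ if $\eta=0$, and $\theta_i=\omega(\xi_i+\tau)$ otherwise. Define $\alpha\ge\lambda\omega$ and $\vartheta$ by the identity
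$$\lambda\omega(\omega\eta\cos\theta-\sin\theta)=\alpha\cos(\theta+\vartheta).$$
Let $S=n^{-1}\sum_i\sin(\theta_i+\vartheta)$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/5]$ and to $1$ on $[1/4,\infty)$. Set
$$u=\eta e_\tau+u^{\rm osc}+u^{\rm trap},\qquad u^{\rm osc}=\lambda\sum_{i=1}^n\sin\theta_i\,e_i,\qquad u^{\rm trap}=-\chi(S/\alpha)\,\zeta\,e_\zeta .$$
In each case below, $\alpha\to0$, while $\omega$ and $\alpha^2n$ grow like positive powers of $n$.

*Breakdown.* Given $\tau$, the phases $\theta_i$ are independent. The conditional means of $\sin(\theta_i+\vartheta)$ and $\cos^2(\theta_i+\vartheta)-\frac12$ have modulus at most $e^{-\omega^2/2}$. By Hoeffding's inequality, outside an event of probability at most $Ce^{-c\alpha^2n}$,
$$|S(y)|<\frac\alpha{10},\qquad\frac1n\sum_i\cos^2(\theta_i+\vartheta)>0.45. \tag{15}$$
The field $u^{\rm trap}$ vanishes near every point satisfying (15). Its derivatives up to order two are bounded by $1+|\zeta|$ times a power of $n$. So $\|u^{\rm trap}\|_{2,p}$ decays faster than any power of $n$.

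Let $y$ satisfy (15), and solve $F'(y)(x_1-y)=-u(y)$. The coordinate $\tau$ changes by $-\eta$, and $\theta_i$ changes by
$$-\frac{\omega\eta+\lambda\omega\sin\theta_i}{1+\lambda\omega\cos\theta_i}\equiv\frac{\alpha\cos(\theta_i+\vartheta)}{1+\lambda\omega\cos\theta_i}=\alpha\cos(\theta_i+\vartheta)+O(\alpha^2)\pmod{2\pi}.$$
Consequently, for large $n$,
$$S(x_1)=S(y)+\frac\alpha n\sum_i\cos^2(\theta_i+\vartheta)+O(\alpha^2)>\frac\alpha3 .$$
The $\zeta$-component of $F$ then vanishes identically near $x_1$, so NM breaks down.

*Proof of (a).* Take $\eta=0$, $\omega=n^{1/5}$ and $\lambda=n^{-3/5}$, so that $\alpha=n^{-2/5}$. Then
$$|u^{\rm osc}|\le n^{-1/10},\qquad\|Du^{\rm osc}\|\le n^{-2/5},\qquad\|D^2u^{\rm osc}\|\le n^{-1/5}.$$

*Proof of (b).* For $0<\epsilon'\le\epsilon<1/4$, take
$$\omega=n,\qquad\eta=2\pi\lfloor n^{1-\epsilon}\rfloor/n,\qquad\lambda=n^{-5/2+\epsilon+\epsilon'}.$$
Then $\alpha\asymp n^{-1/2+\epsilon'}$, and $|D^ju^{\rm osc}|\le Cn^{j-2+\epsilon+\epsilon'}$ for $j=0,1,2$. Meyer's inequalities and the moment inequality for fractional powers give
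$$\|u^{\rm osc}\|_{r,p}\le C\|u^{\rm osc}\|_{1,p}^{2-r}\|u^{\rm osc}\|_{2,p}^{r-1}\le Cn^{r-2+2\epsilon}.$$
Choose $2\epsilon<2-r$.

*Proof of (c).* Multiply the field in (b) by $\psi(\rho-R)$. Here $\psi$ is smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and $R$ is defined by $\gamma\{\rho>R\}=n^{-p(\epsilon+\epsilon')}$. The new field satisfies
$$\|u\|_{2,p}\le C,\qquad\|u\|_{1,p}\le Cn^{-2\epsilon-\epsilon'}.$$
NM does not change $\rho$, so it breaks down whenever $\rho>R+1$ and (15) holds. For large $n$ this set lies in $\Omega_2$. Since $R=O(\sqrt{\log n})$, its measure is $n^{-p(\epsilon+\epsilon')-o(1)}$.

If Corollary 1 held with exponent $\kappa$, then the choice $a=0$, $b=-u$, $\beta=2$ would give
$$\kappa(2\epsilon+\epsilon')\le p(\epsilon+\epsilon').$$
Letting $\epsilon'\to0$ yields $\kappa\le p/2$. □

## 5. Conclusions

For operators $I+u$ with $u\in\mathbb D^{2,p}$, $1<p<\infty$, a Gaussian Sobolev norm can play the role of the Lipschitz constant in Kantorovich's theory, in any dimension. Order two is retained without continuity of the operator or its derivative. The price is an exceptional set of data, whose measure is bounded with the optimal exponent. In infinite dimensions, neither fewer derivatives nor operator norms suffice.

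The result complements Theorem 1 and the criteria of [1], which concern each individual equation; it does not contain them. The number $1/120$ is not optimized, and $C_p$ has not been computed. The order two is an R-order, since the constant in the one-step estimate is allowed to grow linearly with $k$. The case $p=1$ and measures singular with respect to $\gamma$ are not covered.
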